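\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{Sharp existence thresholds for the partial correlation graphical lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n\le p$ Gaussian observations in dimension $p$, the partial correlation graphical lasso (PCGLASSO) estimate is known to exist when its diagonal parameter satisfies $c<(n-1)/p$. This paper treats the remaining values of $c$. Above $(n-1)/p$ there is no estimate. At $c=(n-1)/p$ existence is decided by the sparsity parameter $\rho$, even though the corresponding penalty is bounded. For $n=2$ and $n=p$ the estimate exists exactly when $\rho>(p-n+1)/p^2$. Our main result is that, when $p$ grows at least as fast as a fixed power of $n$, there is a sharp transition at $\rho=\tau_n/p$. The constant $\tau_n$ is the same for all population correlation matrices with bounded largest eigenvalue, and $\tau_n/\sqrt n$ converges to $1.349$, the interquartile range of the standard normal distribution.
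\end{abstract}

Suppose that a $p\times p$ Gaussian precision matrix $\Theta$ is to be estimated from a sample covariance matrix $S$. Write $\Theta=\xi\Delta\xi$, where $\xi$ is diagonal with entries $\xi_i=\theta_i^{1/2}$, $\theta_i=\Theta_{ii}$, and $\Delta$ has unit diagonal. The partial correlation graphical lasso (PCGLASSO) of \citet{CRS} minimises
\begin{equation}\label{eq:F}
F(\Theta)=-\log\det\Delta-c\sum_i\log\theta_i+\tr(S\Theta)+\rho\pen(\Delta),\qquad \pen(\Delta)=\sum_{i\ne j}|\Delta_{ij}|,
\end{equation}
over positive definite $\Theta$. Here $c>0$ and $\rho\ge0$, and by a solution we mean a global minimiser. The problem is scale invariant: for a nonsingular diagonal $D$, replacing $(S,\Theta)$ by $(DSD,D^{-1}\Theta D^{-1})$ only adds a constant to $F$.

When the sample size $n$ is at most $p$, the matrix $S$ is singular and a solution need not exist. \citet{CM} proved that one exists almost surely if $c<(n-1)/p$, and reported numerical evidence that this bound is tight. \citet{Carter} extended their theorem to other diagonal penalties whose logarithmic growth rate satisfies the same strict inequality. That paper also gives a non-existence argument, which for \eqref{eq:F} applies when $c>1-1/p$. \citet{ASR} showed that a related spike-and-slab objective is unbounded when $n<p$. For the PCGLASSO itself, \citet{Bogdan} derived the stationarity equations and proved uniqueness when the sample correlations are small, or when $S$ is nonsingular and the penalties are small.

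These existence results compare rates of growth at infinity. Such comparisons cannot detect $\rho$, because $\pen(\Delta)$ is bounded. On the critical line $c=(n-1)/p$ the rates cancel, and the question becomes whether a finite infimum is attained. We show that the region of existence contains part of this line, and we locate the value of $\rho$ at which that part begins.

Section \ref{sec:exist} states the existence results. Section \ref{sec:const} defines the threshold constant and describes the method of proof. Section \ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{Solution existence}\label{sec:exist}

We begin by locating the critical value of $c$ for an arbitrary input matrix.

\begin{proposition}\label{prop:gen}
Let $S$ be singular and positive semidefinite with positive diagonal, and let
\[
c_*=\min_{\emptyset\ne A\subseteq\{1,\dots,p\}}\frac{\rank(S_{AA})}{|A|}.
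\]
\begin{enumerate}
\item[(i)] If $c<c_*$, a solution exists for every $\rho\ge0$. It is the only local minimum when $\rho\le(1-c)/p$.
\item[(ii)] If $c>c_*$, then $F$ is unbounded below for every $\rho\ge0$.
\item[(iii)] If $c=c_*$, then $F$ is bounded below. It has no local minimum when $\rho\le(1-c)/p$, while a solution exists for all sufficiently large $\rho$.
\end{enumerate}
\end{proposition}

This is proved in Appendix \ref{app:gen}. Rank conditions of this form are familiar from the scatter estimator of \citet{Tyler} and from the Brascamp--Lieb inequality \citep{Barthe}. The statements about local minima use geodesic convexity, a standard tool for scatter estimators \citep{Wiesel,DT}.

From now on $S=\frac1n\sum_{i}(X_i-\bar X)(X_i-\bar X)^\T$, where $X_1,\dots,X_n$ are independent $N_p(\mu,\Sigma)$ vectors, $\Sigma$ is positive definite and $2\le n\le p$. Almost surely $\rank(S_{AA})=\min\{|A|,n-1\}$ for every $A$, so that $c_*=(n-1)/p$. The existence statement in (i) is then the theorem of \citet{CM}, and (ii) leaves only the critical line to be decided. At the two extreme sample sizes this can be done exactly.

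\begin{theorem}\label{thm:exact}
Let $n=2$ or $n=p$, and let $c=(n-1)/p$. With probability 1, a solution exists if and only if $\rho>(p-n+1)/p^2$.
\end{theorem}

The proof is in Appendix \ref{app:exact}. Since $(p-n+1)/p^2=(1-c)/p$, the bound in Proposition \ref{prop:gen}(iii) is attained in every dimension. Our main result gives the threshold in high dimensions. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{thm:main}
There are an absolute constant $\beta>0$ and numbers $\tau_n\in[\sqrt{n-1},\,n-1]$, $n\ge2$, with
\[
\lim_{n\to\infty}\tau_n/\sqrt n=2\Phi^{-1}(3/4)\approx1.349,
\]
such that the following holds. Let $p\to\infty$, where $n$ and $\Sigma$ may depend on $p$. Assume that $2\le n\le p^\beta$ and that the largest eigenvalue of the correlation matrix of $\Sigma$ stays bounded. Take $c=(n-1)/p$ and $\rho=\kappa\tau_n/p$ for a fixed $\kappa>0$. Then
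\[
\Pr(\text{a solution exists})\longrightarrow\begin{cases}0,&\kappa<1,\\1,&\kappa>1.\end{cases}
\]
Moreover, with probability tending to 1, a solution exists simultaneously for all $\rho\ge c$.
\end{theorem}

The proof is in Appendix \ref{app:main}. Both fixed and growing $n$ are allowed, and $\Sigma^{-1}$ need not be sparse.

\section{Threshold constant}\label{sec:const}

By Theorem \ref{thm:exact} we can take $\tau_2=1$, so let $r=n-1\ge2$. The sample correlations are inner products of $p$ points on the unit sphere of $\mathbb R^r$. For large $p$ these points fill the sphere, which suggests a limiting form of the stationarity equations.

\subsection{Limiting equations}

Let $T=u^\T v$ for independent uniform points $u,v$ on the sphere. For functions on $[-1,1]$ put $\langle f,g\rangle=\E f(T)g(T)$, and let $\|f\|_1,\|f\|_2$ be the norms of $f(T)$. We use the following standard facts about spherical harmonics \citep{DaiXu}.

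Let $\phi_l$ be the orthogonal polynomials for $T$ with $\phi_l(1)=1$, so that $\phi_1(t)=t$, and put $f_l=\langle f,\phi_l\rangle$. Then
\[
f=\sum_l d_lf_l\phi_l,\qquad\langle f,g\rangle=\sum_l d_lf_lg_l,
\]
where $d_l$ is the dimension of the space of harmonics of degree $l$. The $d_l$ are nondecreasing, with $d_1=r$, $d_3=r(r-1)(r+4)/6$ and $d_4\ge r^4/24$. The convolution $(f*g)(u^\T v)=\int f(u^\T w)g(w^\T v)\,dw$, taken with respect to the uniform probability measure, is continuous for $f,g\in L^2$ and satisfies $(f*g)_l=f_lg_l$.

For $\tau>0$, a \emph{$\tau$-pair} consists of odd continuous functions $e,\nu$ on $[-1,1]$ such that
\begin{enumerate}
\item[(P1)] $|\nu|\le\tau$ and $\nu e=\tau|e|$;
\item[(P2)] $1+\nu_l>0$ and $(1+e_l)(1+\nu_l)=1$ for all $l\ge3$;
\item[(P3)] the numbers $a=-\nu_1$ and $s=-e_1$ satisfy $\max\{a,s\}=1$.
\end{enumerate}
We define
\[
\tau_n=\inf\{\tau>0:\text{some $\tau$-pair has }a=1\}.
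\]

\subsection{The two phases}

\begin{proposition}\label{prop:pair}
A $\tau$-pair exists for every $\tau>0$, and $\sqrt r\le\tau_n\le r$. Every $\tau$-pair has $a<1=s$ if $\tau<\tau_n$, and $s<1=a$ if $\tau>\tau_n$. If $r\to\infty$ and $\tau/\sqrt r\to\lambda\in(0,\infty)$, then
\begin{equation}\label{eq:lim}
\limsup a\le2\Pr(|Z|\le\lambda/2),\qquad\limsup s\le2\Pr(|Z|>\lambda/2),
\end{equation}
where $Z\sim N(0,1)$. In particular $\tau_n/\sqrt n\to2\Phi^{-1}(3/4)$.
\end{proposition}

The proof is in Appendix \ref{app:pair}.

To prove Theorem \ref{thm:main} we apply $e/p$ and $\nu/p$ entrywise to the sample correlations, with $\tau=p\rho$. The first gives a candidate for $\Delta$, which acts on the range of $S$ approximately as multiplication by $1-s$. The second gives a subgradient of the penalty, and hence a dual matrix which acts there approximately as $1-a$. When $s<1$ we show that all near-minimisers are close to the candidate and so stay in a compact set. When $a<1$ we show that a minimiser would have a positive definite dual matrix, which contradicts a trace identity.

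This follows the general pattern of primal-dual arguments for the graphical lasso \citep{Banerjee,Ravikumar}. The additional difficulty is that $F$ is not convex, so the lower bound has to hold uniformly over $\xi$.

\section{Discussion}\label{sec:disc}

For Gaussian data with $n\le p$, the largest value of $c$ for which the PCGLASSO can have a solution is $(n-1)/p$. This value is usable once $\rho$ is large enough. For large $n$ and much larger $p$, the required penalty is about $1.349\sqrt n/p$.

Some questions are left open. We have not optimised $\beta$, and Theorem \ref{thm:main} does not cover $p$ proportional to $n$ or the case $\kappa=1$. For fixed $2<n<p$, Proposition \ref{prop:gen} shows that both phases occur on the critical line, but we do not prove that a single value of $\rho$ separates them.

\appendix

\section{Proof of Proposition \ref{prop:gen}}\label{app:gen}

A solution exists as soon as some nonempty sublevel set of $F$ is compact. This is the case if either of the following holds on that set.
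\begin{enumerate}
\item[(C1)] The $\theta_i$ are bounded away from $0$ and $\infty$.
\item[(C2)] $\Delta\succeq\gamma I$ for some $\gamma>0$.
\end{enumerate}
Indeed, (C1) bounds $\det\Delta$ away from $0$. Under (C2) we have $F\ge\sum_i(\gamma S_{ii}\theta_i-c\log\theta_i)$, which gives (C1).

\begin{lemma}\label{lem:convex}
Let $c<1$ and $\rho\le(1-c)/p$. For nonsingular $B$ and symmetric $H\ne0$, the function $t\mapsto F(B^\T\exp(tH)B)$ is strictly convex.
\end{lemma}

\begin{proof}
Each $\Delta_{ij}(t)$ is analytic, so it either vanishes identically or has isolated zeros. At an isolated zero the derivative of $|\Delta_{ij}|$ can only jump upwards. It therefore suffices to show $F''>0$ at all other $t$. Replacing $B$ by $\exp(tH/2)B$, we may take $t=0$.

Let $u_i$ be the normalised columns of $B$, and put $m_i=u_i^\T Hu_i$, $g_i=Hu_i-m_iu_i$ and $v_i=|g_i|^2$. Differentiation gives $(\log\theta_i)''=v_i$ and
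\[
\Delta_{ij}''=g_i^\T g_j+\tfrac14(m_i-m_j)^2\Delta_{ij}-\tfrac12(v_i+v_j)\Delta_{ij}.
\]
Since $|\mathrm{sign}(\Delta_{ij})-\Delta_{ij}|\le1-|\Delta_{ij}|$ and $|g_i^\T g_j|\le\frac12(v_i+v_j)$, we obtain $|\Delta_{ij}|''\ge\Delta_{ij}g_i^\T g_j-\frac12(v_i+v_j)$. Summing over $i\ne j$,
\[
\pen(\Delta)''\ge\sum_{i,j}\Delta_{ij}g_i^\T g_j-p\sum_iv_i\ge(\lambda_{\min}(\Delta)-p)\sum_iv_i.
\]
Now $\log\det\Delta=\log\det\Theta-\sum_i\log\theta_i$, and $\log\det\Theta$ is affine in $t$. Hence
\[
F''\ge\big(1-c-\rho p+\rho\lambda_{\min}(\Delta)\big)\sum_iv_i+\tr(SB^\T H^2B).
\]
The bracket is positive. If both terms vanished, then $HB=B\diag(m_i)$ and $HBS=0$. This would give $m_iS_{ii}=0$ for every $i$, and so $H=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
For positive definite $B$,
\begin{equation}\label{eq:dual}
-\log\det\Delta+\tr(B\Delta)\ge\log\det B+p,
\end{equation}
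with equality when $\Delta=B^{-1}$. Taking $B=I+\xi S\xi$ gives
\begin{equation}\label{eq:low}
F\ge\log\det(I+\xi S\xi)-c\sum_i\log\theta_i+\rho\pen(\Delta).
\end{equation}
We bound $\det(I+\xi S\xi)=\sum_A\det(S_{AA})\prod_{i\in A}\theta_i$ below by a single term, chosen by the greedy algorithm \citep{Edmonds}. Relabel so that $\theta_1\ge\dots\ge\theta_p$, and let $J$ be the set of $j$ at which the rank of the leading $j\times j$ submatrix of $S$ increases. Then $S_{JJ}$ is nonsingular and $|J\cap\{1,\dots,j\}|\ge c_*j$ for all $j$.

Write $\log^\pm$ for the positive and negative parts of the logarithm. Summation by parts gives $\sum_{j\in J}\log^+\theta_j\ge c_*\sum_j\log^+\theta_j$. Take $A=\{j\in J:\theta_j>1\}$, and let $m$ be the smallest nonzero principal minor of $S$, counting the empty minor as 1. Then
\begin{equation}\label{eq:coer}
F\ge\log m+(c_*-c)\sum_i\log^+\theta_i+c\sum_i\log^-\theta_i+\rho\pen(\Delta).
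\end{equation}
For $c<c_*$ this gives (C1). For $c=c_*$ it shows that $F$ is bounded below, and that $\rho\pen(\Delta)\le\tr S-\log m$ on $\{F\le F(I)\}$. Every absolute row sum of $\Delta-I$ is at most $\pen(\Delta)/2$, so (C2) holds once $\rho>(\tr S-\log m)/2$.

Next let $A$ attain $c_*$, and note that $c_*<1$. The null vectors of $S$ supported on $A$ form a space $\mathcal N$ of dimension $(1-c_*)|A|$. Given any $\Theta=B^\T B$, let $H$ be the orthogonal projection onto $B^{-\T}\mathcal N$, and for $t\ge0$ put
\[
\Theta(t)=B^\T\exp(tH)B=\Theta+(\exp(t)-1)B^\T HB.
\]
Along this ray $\tr(S\Theta)$ is constant and $\log\det\Theta$ increases by $(1-c_*)|A|t$. Also $\log\theta_i$ is constant for $i\notin A$, and increases by at most $t$ for $i\in A$. Therefore
\[
F(\Theta(t))\le(c_*-\min\{c,1\})|A|t+O(1),
\]
which proves (ii).

If $c=c_*$ and $\rho\le(1-c)/p$, then $F(\Theta(t))$ is bounded above and strictly convex on $[0,\infty)$. It is thus strictly decreasing, and $\Theta$ is not a local minimum. Finally, any two positive definite matrices lie on a curve of the form in Lemma \ref{lem:convex}, which gives the uniqueness in (i).
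\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Non-existence follows from Proposition \ref{prop:gen}(iii), so assume $\rho>(p-n+1)/p^2$.

\emph{The case $n=2$.} By scale invariance we may take $S=\one\one^\T$. Put $P=S/p$, $Q=I-P$ and $a=\min\{p\rho,1\}$, so that $a>(p-1)/p$. Apply \eqref{eq:dual} with $B=\xi S\xi+aQ$, whose determinant is $a^{p-1}(\sum_i\xi_i)^2/p$. This gives
\[
F\ge\text{const}+2\Big(\log\frac1p\sum_i\xi_i-\frac1p\sum_i\log\xi_i\Big)+\sum_{i\ne j}\Big(\rho|\Delta_{ij}|+\frac ap\Delta_{ij}\Big)\ge\text{const}.
\]
Let $b=p-(p-1)/a>0$, $\Delta=bP+Q/a$ and $\xi=(pb)^{-1/2}I$. Then $\Delta=B^{-1}$ has unit diagonal. Its off-diagonal entries equal $1-1/a\le0$, and they vanish unless $a=p\rho$. Both inequalities are therefore equalities, and this point is a solution.

\emph{The case $n=p$.} Almost surely the null vector of $S$ has no zero entry, so we may take it to be $\one$. Write $S=YY^\T$ with $Y$ of size $p\times(p-1)$, and put $H=Y^\T\Theta Y$ and $t=1/(\one^\T\Theta^{-1}\one)$. By the Schur complement formula, $\det\Theta$ is a constant multiple of $t\det H$. As $1-c=1/p$, there is a constant $F_\infty$ with
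\[
F=F_\infty+\big[\tr H-\log\det H-(p-1)\big]+\frac1p\sum_i\log\frac{\theta_i}t-\rho\sum_{i\ne j}(1-|\Delta_{ij}|).
\]
The square bracket is nonnegative. So is each $\log(\theta_i/t)$, because $\Theta\succeq t\one\one^\T$.

Let $S^+$ be the pseudoinverse. At $\Theta=t\one\one^\T+S^+$ we have $H=I$, and expansion in $1/t$ gives
\[
F=F_\infty+t^{-1}(1/p-\rho p)\tr S^++O(t^{-2}).
\]
Since $\rho>1/p^2$, there is a nonempty sublevel set at a level below $F_\infty$. On this set $H$ is bounded. Differences of coordinate vectors lie in the range of $Y$, so
\[
\theta_i+\theta_j-2\Theta_{ij}=(\xi_i-\xi_j)^2+2\xi_i\xi_j(1-\Delta_{ij})
\]
is bounded too. If some $\xi_i\to\infty$ along a sequence in the set, then all $\xi_j\to\infty$ and all $\Delta_{ij}\to1$. This gives $\liminf F\ge F_\infty$, a contradiction. The $\theta_i$ are also bounded away from 0 by \eqref{eq:coer}, so (C1) holds.\qed

\section{Proof of Proposition \ref{prop:pair}}\label{app:pair}

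Let $\clip_\tau$ denote projection onto $[-\tau,\tau]$, and put $h=e+\nu$. Condition (P1), and a comparison of coefficients using (P2) and (P3), give
\begin{equation}\label{eq:h}
\nu=\clip_\tau(h),\qquad e=h-\clip_\tau(h),\qquad h(t)=-rt-(e*\nu)(t).
\end{equation}

\emph{Existence.} Maximise the concave functional
\[
J(\nu)=\sum_{l\ge3}d_l\big(\log(1+\nu_l)-\nu_l\big)-r\nu_1
\]
over odd $\nu\in L^2$ with $|\nu|\le\tau$ and $\nu_1\ge-1$, where $\log x=-\infty$ for $x\le0$. The feasible set is weakly compact. The summands are nonpositive, so $J$ is weakly upper semicontinuous, and $J(0)=0$. Hence a maximiser $\nu$ exists with $J(\nu)$ finite. Since $\nu_l\to0$, we have $\inf_{l\ge3}(1+\nu_l)>0$, and $J$ is differentiable at $\nu$.

The constraint $\nu_1\ge-1$ holds strictly at the zero function, so it has a Lagrange multiplier. That is, for some $\alpha\ge0$ with $\alpha(1+\nu_1)=0$, the function $\nu$ maximises $J+r\alpha\nu_1$ over odd functions bounded by $\tau$. The gradient $e$ of this functional has $e_1=\alpha-1$ and $e_l=-\nu_l/(1+\nu_l)$ for $l\ge3$. This gives (P2) and (P3), and first order optimality gives (P1) almost everywhere. By \eqref{eq:h}, both functions have continuous versions.

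\emph{Bounds for any pair.} For $l\ge3$ put
\[
q_l=h_l=-e_l\nu_l=\frac{e_l^2}{1+e_l}=\frac{\nu_l^2}{1+\nu_l}\ge0.
\]
The identity $\langle e,\nu\rangle=\tau\|e\|_1$ reads $\sum_{l\ge3}d_lq_l=ras-\tau\|e\|_1$. In particular $a,s\in[0,1]$. As $\tau\ge\|\nu\|_2\ge a\sqrt r$ and $\|e\|_1\ge s$, we get $\sum_{l\ge3}d_lq_l\le r-\sqrt r$. Thus $q_l\le(r-\sqrt r)/d_3\le\min\{0.3,6/r^2\}$, and consequently
\begin{equation}\label{eq:bounds}
|e_l|,|\nu_l|\le\min\{\tfrac34,\tfrac4r\}\ \ (l\ge3),\qquad\sum_{l\ge3}d_le_l^2,\ \sum_{l\ge3}d_l\nu_l^2\le2r,\qquad\|h+(a+s)rt\|_2^2\le\frac6r.
\end{equation}
By \eqref{eq:h}, $|h|\le r+\tau\|e\|_1=|h(1)|\le2r$. Hence $|e|,|\nu|\le2r$, and $e(1)\ne0$ unless $e\equiv0$.

The kernels $e(u^\T w)$ and $\nu(u^\T w)$ are $15r$-Lipschitz in $u$ on the sphere. To see this, write $f^u(w)=f(u^\T w)$. Since $|h_1|\le2$ and $|h_l|\le\frac34|\nu_l|$ for $l\ge3$,
\[
\|\nu^u-\nu^v\|_2\le\|h^u-h^v\|_2\le2\sqrt r\,|u-v|+\tfrac34\|\nu^u-\nu^v\|_2.
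\]
Then \eqref{eq:h} and $\|e\|_2^2\le3r$ give $|h^u-h^v|\le r|u-v|+\|e\|_2\|\nu^u-\nu^v\|_2\le15r|u-v|$. Both $e$ and $\nu$ are 1-Lipschitz functions of $h$.

\emph{A single transition.} A pair with $a=1$ has $\tau\ge\sqrt r$, and $(e,\nu)=(0,-rt)$ is an $r$-pair with $a=1$. So $\sqrt r\le\tau_n\le r$. The claim for $\tau<\tau_n$ holds by definition.

For the claim above $\tau_n$, let $(e,\nu)$ be a $\tau$-pair with $a=1$, and let $(e',\nu')$ be a $k\tau$-pair with $k>1$. Suppose that $s'=1$, and define, with sums over $l\ge3$,
\[
I_0=\sum d_l\frac{(e_l-e'_l)^2}{(1+e_l)(1+e'_l)},\qquad I_1=\sum d_l\nu_l(e_l-e'_l),\qquad I_2=\sum d_l(\nu'_l-\nu_l)e'_l.
\]
By (P1), $\langle k\nu-\nu',e-e'\rangle\ge0$. Its degree one term is $-r(k-a')(1-s)\le0$, and the other terms sum to $(k-1)I_1-I_0$. Thus $I_1\ge I_0/(k-1)$.

Also by (P1), $\langle\nu'-\nu,e'\rangle\ge(k-1)\tau\|e'\|_1\ge k-1$. Its degree one term is $-r(1-a')\le0$, so $I_2\ge k-1$. It follows that $I_0>0$ and $I_1+I_2\ge2\sqrt{I_0}$. On the other hand, (P2) and the Cauchy--Schwarz inequality give
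\[
I_1+I_2=-I_0+\sum d_l\frac{(e'_l-e_l)e_le'_l}{(1+e_l)(1+e'_l)}\le\Big(I_0\sum d_lq_lq'_l\Big)^{1/2}\le\Big(\frac{I_0r^2}{d_3}\Big)^{1/2}\le\sqrt{2I_0}.
\]
This contradiction shows that $s'<1$.

\emph{The limit.} Put $b=a+s\in[1,2]$ and $Z_r=\sqrt r\,T$, which has unit variance and converges in law to $Z$. By \eqref{eq:h}, \eqref{eq:bounds} and Gaussian integration by parts,
\[
a=-\E[T\nu(T)]=\E[Z_r\clip_{\tau/\sqrt r}(bZ_r)]+O(1/r)=b\Pr(|Z|\le\lambda/b)+o(1).
\]
Hence $s=b\Pr(|Z|>\lambda/b)+o(1)$. Both main terms increase with $b$, the first because it equals $\int_{-\lambda}^\lambda\Phi'(x/b)\,dx$. Taking $b=2$ gives \eqref{eq:lim}. The first bound there is below 1 when $\lambda<2\Phi^{-1}(3/4)$, and the second is below 1 when $\lambda>2\Phi^{-1}(3/4)$. This identifies the limit of $\tau_n/\sqrt r$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Theorem \ref{thm:exact} covers $n=2$. Passing to subsequences, we may assume that $r=n-1\ge2$ is either constant or tends to infinity. Put $\tau=p\rho$, fix a $\tau$-pair, and let $\eps=\sqrt{\log p/p}$. Recall that $cp=r$.

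The constants $C$ and $1/\gamma$, and those implied by $\lesssim$ and $O(\cdot)$, may change from line to line. Each is at most an absolute power of $r$ times a factor that does not vary along the subsequence. Only finitely many occur, so we can choose an absolute $\beta>0$ such that $C\eps^{1/16}\to0$ for all of them. By Proposition \ref{prop:pair},
\[
a=1,\ \ s\le1-\gamma\quad\text{if }\kappa>1,\qquad\qquad s=1,\ \ a\le1-\gamma\quad\text{if }\kappa<1.
\]
For matrices, $O(\cdot)$ refers to the Frobenius norm $\|\cdot\|_F$, and $O_{\max}(\cdot)$ to the largest absolute entry. The operator norm is $\|\cdot\|$. For $p\times p$ matrices we also use $|Z|_1=p^{-1}\sum_{i,j}|Z_{ij}|\le\|Z\|_F$.

\subsection{Sampling the pair}

The matrix $nS$ is the Gram matrix of jointly Gaussian vectors $z_1,\dots,z_p\in\mathbb R^r$. After rescaling, each is standard normal and their joint covariance is at most $\Lambda I$ for a fixed $\Lambda$. By scale invariance we may take $S=YY^\T$, where $Y$ has rows $y_i=z_i/|z_i|$.

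For such vectors, \citet[Theorem 1(i)]{CDP} state that $\E\prod_if_i(z_i)\le\prod_i(\E f_i(z_i)^\Lambda)^{1/\Lambda}$ for all nonnegative measurable $f_i$. With Hoeffding's lemma this gives
\[
\Pr\Big(\Big|\frac1p\sum_if(y_i)-\int f\Big|>x\Big)\le2\exp\Big(-\frac{px^2}{2\Lambda\sup|f|^2}\Big).
\]
Consider a family of functions bounded by $C$ and $C$-Lipschitz in a parameter, which ranges over a set of diameter at most $C$ in dimension at most $C$. A union bound over a $1/p$-net shows that, with probability tending to 1,
\begin{equation}\label{eq:lln}
\frac1p\sum_if(y_i)=\int f+O(\eps)
\end{equation}
uniformly over the family. We use finitely many such families, all deterministic, and work on the event that \eqref{eq:lln} holds for each of them.

Let $U=Y(Y^\T Y)^{-1/2}$, $P=UU^\T$ and $Q=I-P$. Write $f_{ij}=f(y_i^\T y_j)$, and let $[f]$ be the matrix $(f_{ij}/p)$. For kernels $f,g$ that are bounded by $C$ and $C$-Lipschitz, \eqref{eq:lln} gives
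\begin{equation}\label{eq:prod}
cY^\T Y=I+O(\eps),\qquad P=[rt]+O_{\max}(\eps/p),\qquad[f][g]=[f*g]+O_{\max}(\eps/p).
\end{equation}
Iterating the last relation gives, for fixed even $m$,
\begin{equation}\label{eq:trace}
\|[f]\|^m\le\tr([f]^m)=\sum_ld_lf_l^m+O(\eps).
\end{equation}

Let $E$ and $N$ be $[e]$ and $[\nu]$ with their diagonals set to zero, which is a change of $O(\eps)$. Define
\[
\Delta_0=I+E,\qquad M=Q(I+N)Q,\qquad X=M+(1-a)P-I-N.
\]
By \eqref{eq:prod}, $R=NP+aP$ is $O_{\max}(\eps/p)$. Therefore
\begin{equation}\label{eq:X}
X=PR-R-R^\T=O_{\max}(\eps/p).
\end{equation}
By \eqref{eq:trace} and \eqref{eq:bounds}, $\|[\nu+art]\|^{12}\le8(3/4)^9+O(\eps)<0.7$. Since $Q[rt]=0$, it follows that $\gamma Q\preceq M\preceq2Q$.

Next, \eqref{eq:h} and \eqref{eq:prod} give $(I+N)\Delta_0=Q+O(\eps)$ and $P\Delta_0=(1-s)P+O(\eps)$. As $(1-a)(1-s)=0$, we get $M\Delta_0=Q+O(\eps)$, and so
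\begin{equation}\label{eq:D0}
\Delta_0=M^++(1-s)P+O(\eps).
\end{equation}

\subsection{Decomposition of the objective}

For any $\xi$, put
\[
V=\xi Y,\qquad A=U^\T V,\qquad G=QVA^{-1},\qquad K=(AA^\T)^{-1}+G^\T M^+G.
\]
The matrix $A$ is invertible because $Y^\T\xi Y\succ0$, and $V=(U+G)A$. Block elimination gives $\det(VV^\T+M)=\det(A)^2\det(M+P)$ and
\begin{equation}\label{eq:Gamma}
\Gamma:=(VV^\T+M)^{-1}=M^++UKU^\T-M^+GU^\T-UG^\T M^+.
\end{equation}
Define
\begin{align*}
\cD&=\tr(\Gamma^{-1}\Delta)-\log\det(\Gamma^{-1}\Delta)-p\ \ge0,\\
\cB(\xi)&=\log\det(cY^\T\xi Y)-c\sum_i\log\xi_i,\\
\cC&=\sum_{i\ne j}(\rho|\Delta_{ij}|-N_{ij}\Delta_{ij})\ \ge0.
\end{align*}
Substituting $M=I+N-(1-a)P+X$ yields the exact identity
\begin{equation}\label{eq:id}
F=F_*+\cD+2\cB(\xi)+\cC+(1-a)\tr(P\Delta)-\tr\big(X(\Delta-\Delta_0)\big),
\end{equation}
where $F_*$ does not depend on $\Theta$.

We need a lower bound on $\cB$, which is unchanged when $\xi$ is multiplied by a positive scalar. Let $w$ be the multiple of $\xi$ with $\det(cY^\T wY)=1$. Write $cY^\T wY=\exp(-H)$, so that $\tr H=0$, and put $x_i=w_i\,y_i^\T\exp(H)y_i$. The $x_i$ have average 1, and so
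\[
\cB(\xi)=c\sum_i(x_i-1-\log x_i)+c\sum_i\log\big(y_i^\T\exp(H)y_i\big).
\]
The last term is the objective of \citet{Tyler}. For traceless symmetric $H_0$ with $\|H_0\|_F=1$, the function $g(t)=c\sum_i\log(y_i^\T\exp(tH_0)y_i)$ is $r$ times an average of cumulant generating functions of laws on $[-1,1]$. It is thus convex, with $g(0)=0$ and $|g'''|\le8r$. By \eqref{eq:lln}, $g'(0)=O(\eps)$ and $g''(0)=r/(r+2)+O(\eps)$, uniformly in $H_0$. Hence $g(t)\ge\gamma\min\{t,t^2\}-C\eps t$ for $t\ge0$. Using also $x-1-\log x\ge(\sqrt x-1)^2$, we obtain
\begin{equation}\label{eq:B}
\cB(\xi)\ge c\sum_i(\sqrt{x_i}-1)^2+\gamma\min\{\|H\|_F,\|H\|_F^2\}-C\eps^2.
\end{equation}

\subsection{Location of near-minimisers}

We first construct a point at which $F$ is close to $F_*$. Set $(\eta,\zeta)=(0,\eps^2)$ if $s<1$, and $\eta=\zeta=\sqrt\eps$ if $s=1$. Let $b=1-s+\eta s$, and define $\Theta_1$ by $\Delta=I+(1-\eta)E$ and $\xi=\sqrt{c/b}\,I$.

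At this point $G=0$ and $K=b(cY^\T Y)^{-1}$. By \eqref{eq:D0}, $\Delta-\Gamma=-\eta(M^+-Q)+O(\eps)$, where $M^+-Q=QEQ+O(\eps)=O(1)$. Thus
\[
\Gamma^{-1/2}\Delta\Gamma^{-1/2}=I+O(\eta+\eps/b),
\]
so $\Theta_1\succ0$ and $\cD\lesssim\zeta$. Also $\cC=0$ by (P1), and $\cB\le0$ because $\tr(cY^\T Y)=r$. The last two terms of \eqref{eq:id} are $O(\eta)$. Therefore $F(\Theta_1)\le F_*+C\zeta$.

Let $\cL$ be the nonempty sublevel set $\{F\le\min(F(\Theta_1),F(cI))\}$.

\begin{lemma}\label{lem:loc}
Every $\Theta\in\cL$ satisfies $\|G\|_F+\|\Delta-\Delta_0\|_F\lesssim\eps^{1/8}$.
\end{lemma}

\begin{proof}
By \eqref{eq:low}, $F\ge\cB(\xi^2)-r\log c+\rho\pen(\Delta)$, whereas $F(cI)=r-r\log c$. With \eqref{eq:B} this gives $\rho\pen(\Delta)\le r+1$, and so $|\Delta-\Delta_0|_1\lesssim1$.

Put $\delta=\cD+\cC+2\cB(\xi)+C_1\eps^2$, with $C_1$ large enough that $2\cB+C_1\eps^2\ge\eps^2$ everywhere. By \eqref{eq:id} and \eqref{eq:X},
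\begin{equation}\label{eq:delta}
\eps^2\le\delta\lesssim\zeta+\eps|\Delta-\Delta_0|_1\lesssim\sqrt\eps.
\end{equation}
By \eqref{eq:B}, $\|H\|_F^2\lesssim\delta$ and $p^{-1}\sum_i(\sqrt{x_i}-1)^2\lesssim\delta$. Hence $p^{-1}\sum_i(\sqrt{w_i}-1)^2\lesssim\delta$. Since $|w_i-1|\le2|\sqrt{w_i}-1|+(\sqrt{w_i}-1)^2$,
\[
\frac1p\sum_i|w_i-1|\lesssim\sqrt\delta,\qquad\frac1p\sum_i(w_i-1)^2\lesssim\delta+p\delta^2.
\]
Now $G=Q(w-I)U(U^\T wU)^{-1}$. The rows of $U$ have length $O(p^{-1/2})$, so $U^\T wU=I+O(\sqrt\delta)$. The absolute column sums of $Q$ and $\Delta_0$ are $O(1)$. Consequently
\begin{equation}\label{eq:G}
|\Delta_0GU^\T|_1\lesssim\sqrt\delta,\qquad\|G\|_F^2\lesssim\delta+p\delta^2.
\end{equation}

The definition of $K$ gives $\|G\|_F^2\lesssim\|K\|$, and so $\|\Gamma\|\lesssim1+\|K\|$. Since $\cD\le\delta\to0$, we have $\Gamma^{-1/2}\Delta\Gamma^{-1/2}=I+O(\sqrt\delta)$. Thus
\begin{equation}\label{eq:DG}
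\|\Delta-\Gamma\|_F\lesssim\sqrt\delta\,(1+\|K\|).
\end{equation}
By \eqref{eq:D0}, $M^+G=\Delta_0G+O(\eps\|G\|_F)$. Put $K'=K-(1-s)I$. Combining \eqref{eq:D0}, \eqref{eq:Gamma}, \eqref{eq:G} and \eqref{eq:DG},
\begin{equation}\label{eq:K}
|\Delta-\Delta_0-UK'U^\T|_1\lesssim\sqrt\delta\,(1+\|K'\|).
\end{equation}

To control $K'$ we use the entries at which the subgradient constraint is slack. Let $\omega=\tau-|\nu|\ge0$. Since $\omega e=0$,
\begin{equation}\label{eq:slack}
\frac1p\sum_{i,j}\omega_{ij}|(\Delta-\Delta_0)_{ij}|\le\cC\le\delta.
\end{equation}
Conditionally on $u^\T v=t$, two independent uniform points can be written as $\sqrt{(1+t)/2}\,x\pm\sqrt{(1-t)/2}\,z$, where $x,z$ is a uniform orthonormal pair. Then $u^\T K'v=\frac{1+t}2x^\T K'x-\frac{1-t}2z^\T K'z$. By the triangle inequality, its conditional mean absolute value is at least $|t|\,\E|x^\T K'x|$. Moreover
\[
\|K'\|\,\E|x^\T K'x|\ge\E(x^\T K'x)^2\ge\frac{2\|K'\|^2}{r(r+2)}.
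\]
As $\nu(0)=0$, the Lipschitz bound gives $\omega\ge\tau/2$ on $[-\gamma,\gamma]$, and so $\E[\omega(T)|T|]\ge\gamma$. Applying \eqref{eq:lln} in each index, we conclude that
\[
\frac1p\sum_{i,j}\omega_{ij}|(UK'U^\T)_{ij}|=r\,\E\big[\omega(u^\T v)|u^\T K'v|\big]+O(\eps\|K'\|)\ge\gamma\|K'\|.
\]
With \eqref{eq:K} and \eqref{eq:slack} this gives $\|K'\|\lesssim\sqrt\delta(1+\|K'\|)$. Hence $\|K'\|\lesssim\sqrt\delta$ and $|\Delta-\Delta_0|_1\lesssim\sqrt\delta$.

If $s<1$, then \eqref{eq:delta} improves to $\delta\lesssim\eps^2+\eps\sqrt\delta$. So $\delta\lesssim\eps^2$, and \eqref{eq:G} gives $\|G\|_F^2\lesssim\eps^2\log p\lesssim\eps^{1/4}$. If $s=1$, then $\|G\|_F^2\lesssim\|K\|=\|K'\|\lesssim\eps^{1/4}$. In both cases \eqref{eq:D0}, \eqref{eq:Gamma} and \eqref{eq:DG} give $\|\Delta-\Delta_0\|_F\lesssim\sqrt\delta+\|G\|_F\lesssim\eps^{1/8}$.
\end{proof}

\subsection{Existence above the threshold}

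Suppose that $s\le1-\gamma$. Then $\Delta_0\succeq\gamma I$ by \eqref{eq:D0}. Lemma \ref{lem:loc} gives (C2) on $\cL$, so a solution exists. This proves the case $\kappa>1$.

The same argument applies to $\rho=c$, using the $r$-pair $(0,-rt)$, for which $s=0$ and $\Theta_1=cI$. Increasing $\rho$ leaves $F(cI)$ unchanged and can only shrink $\{F\le F(cI)\}$. A solution therefore exists for all $\rho\ge c$.

\subsection{Non-existence below the threshold}

Now let $\kappa<1$, so that $s=1$. We need an injectivity property of the kind used for tangent spaces in matrix completion \citep{CR}.

\begin{lemma}\label{lem:rigid}
Every symmetric matrix $Z$ with $QZQ=0$ satisfies $\|Z\|_F^2\lesssim\sum_{i,j}|e_{ij}|Z_{ij}^2$.
\end{lemma}

\begin{proof}
We have $Z=UL^\T+LU^\T$ with $L=(Q+P/2)ZU$, and $\|L\|_F\le\|Z\|_F$. Denote the sum in the statement by $q^2$.

\emph{Constant $r$.} Since $s=1$, we have $e(1)\ne0$. Cover the sphere by finitely many open caps within each of which $|e(u^\T v)|\ge\gamma$. If $J$ indexes the points in a cap, or in a nonempty intersection of two caps, then \eqref{eq:lln} shows that the corresponding rows of $U$ satisfy $U_J^\T U_J\succeq\gamma I$.

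For a cap, write $L_J=U_JB+L'$ with $U_J^\T L'=0$. Then
\[
Z_{JJ}=U_J(B+B^\T)U_J^\T+U_JL'^\T+L'U_J^\T.
\]
The three terms are orthogonal and $Z_{JJ}=O(q)$. Hence $L_J=U_JB_J+O(q)$ for an antisymmetric $B_J$. For overlapping caps these matrices differ by $O(q)$. As the sphere is connected, $L=UB+O(q)$ for a single antisymmetric $B$, and so $Z=O(q)$.

\emph{Growing $r$.} Here $\tau/\sqrt r$ converges to some $\lambda\in(0,\infty)$. Put $\chi=\min\{|e|/\sqrt r,1\}$. By \eqref{eq:h} and \eqref{eq:bounds}, $1-\chi(T)$ tends to 0 in probability on the event $\sqrt r\,|T|\ge\lambda+2$. The Gram matrix of $1$ and $rT^2$ with weight $\chi(T)$ therefore has smallest eigenvalue bounded below independently of $r$.

So there are $\alpha_0,\alpha_1$, bounded independently of $r$, such that the even function
\[
\psi(t)=\chi(t)(\alpha_0+\alpha_1rt^2)-1
\]
is orthogonal to $1$ and $t^2$. Then $\psi_l=0$ for $l\le3$, and $\|\psi\|_2$ is bounded independently of $r$. Since $\sum_ld_l\psi_l^8\le\|\psi\|_2^8/d_4^3$, \eqref{eq:trace} shows that $r\|[\psi]\|\to0$.

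Write $U_i,L_i$ for the rows of $U,L$, regarded as column vectors. Then
\[
\sum_{i,j}\psi_{ij}Z_{ij}^2=2\sum_jL_j^\T\Big(\sum_i\psi_{ij}U_iU_i^\T\Big)L_j+2\sum_{i,j}\psi_{ij}(U_i\otimes L_i)^\T(L_j\otimes U_j).
\]
The inner sum in the first term is $O(\eps)$ by \eqref{eq:lln}, because $\int\psi(u^\T v)uu^\T du=0$. As $|U_i|^2\le2r/p$, the second term is at most $4r\|[\psi]\|\,\|L\|_F^2$ in absolute value. For large $p$ it follows that $\frac12\|Z\|_F^2\le\sum_{i,j}(1+\psi_{ij})Z_{ij}^2$. This is $O(q^2)$ because $|1+\psi|\lesssim|e|$.
\end{proof}

Suppose that a solution exists. It lies in $\cL$. Put $W=\Delta^{-1}-VV^\T$. Optimality in the off-diagonal entries of $\Delta$ and in $\xi$ gives, as in \citet[Lemma 2]{Bogdan},
\begin{equation}\label{eq:kkt}
|W_{ij}|\le\rho,\quad W_{ij}\Delta_{ij}=\rho|\Delta_{ij}|\quad(i\ne j),\qquad(W\Delta)_{ii}=1-c.
\end{equation}
The matrix $\Delta^{1/2}W\Delta^{1/2}$ differs from $I$ by a matrix of rank $r$, so $p-r$ of its eigenvalues equal 1. Its trace is $p(1-c)=p-r$, so the other $r$ eigenvalues sum to zero. Thus $W$ is not positive definite. We now derive the opposite conclusion.

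Let $Z=W-I-N$. Its off-diagonal entries are at most $2\tau/p$ in absolute value. By \eqref{eq:kkt}, $Z_{ii}=-c-\rho\sum_{j\ne i}|\Delta_{ij}|$, and so
\[
\sum_iZ_{ii}^2\le2pc^2+2p\rho^2\|\Delta-I\|_F^2\lesssim1/p.
\]
In particular $\|Z\|_F\lesssim1$ and $\|W\|\lesssim1$.

Since $(Q-GU^\T)V=0$, we have $(Q-GU^\T)W\Delta=Q-GU^\T$. Lemma \ref{lem:loc} and \eqref{eq:D0} turn this into $QWM^+=Q+O(\eps^{1/8})$. Multiplying on the right by $M$ gives $QZQ=O(\eps^{1/8})$.

If $i\ne j$ and $e_{ij}\Delta_{ij}>0$, then $Z_{ij}=0$ by \eqref{eq:kkt} and (P1). Otherwise $|(\Delta-\Delta_0)_{ij}|\ge|e_{ij}|/p$. In both cases $|e_{ij}Z_{ij}|\le2\tau|(\Delta-\Delta_0)_{ij}|$, and hence
\[
\sum_{i\ne j}|e_{ij}|Z_{ij}^2\le2\tau\|\Delta-\Delta_0\|_F\|Z\|_F\lesssim\eps^{1/8}.
\]
Lemma \ref{lem:rigid}, applied to $Z-QZQ$, now gives $Z=O(\eps^{1/16})$. Therefore
\[
W=M+(1-a)P-X+Z\succeq(\gamma-C\eps^{1/16})I\succ0.
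\]
This contradiction shows that no solution exists.\qed

\end{document}
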